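# Generic Linear Systems with a CPD Constrained Solution: Efficient Recovery from Few Equations for Unbalanced Formats with Random Factors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A generic linear system determines a solution with a low-rank canonical polyadic decomposition (CPD) once it has more equations than the CPD has free variables. For tensors of fixed order, the known polynomial-time methods for generic systems need far more equations, namely a constant fraction of the number of entries. We remove this requirement for unbalanced formats in which the factor matrices of the long modes have independent sub-Gaussian entries. The other factor matrices are arbitrary.

Suppose that there is one long mode of size $I$, with a zero-mean factor matrix, and that the other sizes have product $J$. Then $(1+\varepsilon)RI$ equations suffice for rank $R$, provided that $RI\ge C\varepsilon^{-2}J^3\log(IJ)$. This matches the uniqueness bound up to the factor $1+\varepsilon$. The result holds for almost every coefficient matrix, with high probability over the long factor. The cost is polynomial in the size of the system and in the logarithms of the accuracy and of a condition number.

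For coefficients that are independent with bounded densities and moderate size, and for fixed rank, we also save a polynomial factor in the number of equations when one mode has size between $I^\alpha$ and $I^{1-\alpha}$ and the others have size $I$. Formats with equal sizes remain open.

KEY WORDS: multilinear systems; canonical polyadic decomposition; generic recovery; smoothed analysis; blind deconvolution

## 1. INTRODUCTION

Boussé, Vervliet, Domanov, Debals and De Lathauwer [1] introduced linear systems with a CPD constrained solution (LS-CPDs):

$$\mathbf A\mathbf x=\mathbf b\quad\text{with}\quad \mathbf x=\operatorname{vec}\big([\![\mathbf U^{(1)},\dots,\mathbf U^{(N)}]\!]\big).$$

Here $\mathbf A\in\mathbb R^{M\times K}$, $\mathbf U^{(n)}\in\mathbb R^{I_n\times R}$ and $K=I_1\cdots I_N$. For generic $\mathbf A$, a given solution is unique when

$$M\ge R(I_1+\dots+I_N-N+1)+1; \tag{1}$$

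see [1, Lemma 1] and [2]. This bound does not depend on the distribution of $\mathbf A$, as long as that distribution has a density. The natural question is whether an efficient algorithm can work near (1) in the same generality.

Two families of algorithms are available. Algebraic methods linearize the minors of an unfolding [1, 3, 4, 5] and apply to generic or smoothed data. For rank-1 matrices, the basic method succeeds with about $K/2$ equations and its linearization breaks down below about $(1-1/\sqrt2)K$ [4]. Higher degrees allow a smaller fraction of $K$ but increase the exponent of the running time [6]. That exponent also grows with $R$.

Convex and gradient methods can use far fewer equations. Their guarantees rest on a restricted isometry property or on similar distributional assumptions [7, 8, 9]. A generic matrix need not satisfy these. It may, for instance, be a tiny perturbation of a matrix chosen by an adversary.

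In this paper we obtain both generic coefficient matrices and few equations, for unbalanced formats with random long factors. Our main result, Theorem 1, concerns an arbitrary fixed matrix $\mathbf A$. It replaces restricted isometry by a rank condition that almost every matrix satisfies, and the associated condition number enters only through its logarithm. There are two consequences.

- With one sufficiently long mode, bound (1) is attained up to a factor $1+\varepsilon$ (Corollary 1). The rank may grow with the format, and the exponent of the running time does not depend on it.
- With one mode that is polynomially shorter than the others, a vanishing fraction of $K$ equations suffices (Corollary 2). For the format $I\times I\times\sqrt I$ and fixed rank, the number is $K^{14/15}$ up to logarithmic factors.

To our knowledge, these are the first polynomial-time guarantees for fixed order with $M=o(K)$ that cover arbitrary smoothed coefficient matrices. The algebraic methods remain more general in two respects: they apply to all formats, and they need generic rather than random factors.

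The algorithm repeatedly reweights a minimum-norm solution. Its search direction is a modified gradient of a Gaussian marginal likelihood, an objective that comes from sparse Bayesian learning [10]. Xin and Wipf [11] applied such an objective to low-rank matrices. They observed recovery close to the number of free variables, even for ill-conditioned systems. Our contribution is an iteration of this kind with a proof of global convergence.

The proof uses a determinant potential, as do the ellipsoid method and the rescaled perceptron [12]. Part of it uses the description-length argument from adaptive data analysis [13]. For sparse vectors, ill-conditioned systems have been treated by rescaling in [14] and through randomness of the solution in [15].

The rest of this section fixes notation and prerequisites. Section 2 states the results. Section 3 gives the algorithm and its deterministic analysis, and Section 4 completes the proof. Applications follow in Section 5 and open questions in Section 6.

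### 1.1. Notation and definitions

All data are real. The symbols $\otimes$ and $\odot$ denote the Kronecker and Khatri–Rao products. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $\preceq$ is the semidefinite order.

We count operations in exact real arithmetic with rounding to integers allowed. A symmetric eigenvalue decomposition of size $J$ is counted as $O(J^3)$ operations.

A random vector is called *admissible* if its entries are independent, have variance one, and have sub-Gaussian norm at most $\psi$ after centering. The means are arbitrary. Standard Gaussian vectors and vectors of independent random signs are examples. The constants $C,C_0,C_1,c_0,c_1$, and those implied by $O(\cdot)$, depend only on $N$ and $\psi$.

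### 1.2. Probabilistic and combinatorial prerequisites

**Lemma 1.** Let $\mathbf z$ be admissible, $\mathbf S\succeq0$, $0<\gamma\le1$ and $h\ge1$. Put $E=\mathbb E\,\mathbf z^T\mathbf S\mathbf z$. Then $E\ge\operatorname{tr}\mathbf S$, and with probability at least $1-4e^{-h}$,

$$|\mathbf z^T\mathbf S\mathbf z-E|\le\gamma E+C\|\mathbf S\|h/\gamma .$$

*Proof.* Write $\mathbf z=\boldsymbol\mu+\mathbf g$ with $\boldsymbol\mu=\mathbb E\mathbf z$, so that $E=\boldsymbol\mu^T\mathbf S\boldsymbol\mu+\operatorname{tr}\mathbf S$. By the Hanson–Wright and Hoeffding inequalities [16, Theorems 6.2.1 and 2.6.3], each of the bounds

$$|\mathbf g^T\mathbf S\mathbf g-\operatorname{tr}\mathbf S|\le C(\sqrt h\,\|\mathbf S\|_F+h\|\mathbf S\|),\qquad |\boldsymbol\mu^T\mathbf S\mathbf g|\le C\sqrt h\,\|\mathbf S\boldsymbol\mu\|$$

fails with probability at most $2e^{-h}$. Now use $\|\mathbf S\|_F^2+\|\mathbf S\boldsymbol\mu\|^2\le\|\mathbf S\|E$ and the arithmetic–geometric mean inequality. □

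**Lemma 2** (Warren, Pollack and Roy; see [17, Theorem 6.2.1])**.** Let $n\ge p\ge2$. A list of $n$ real polynomials of degree at most $d$ in $p$ variables realizes at most $(50dn/p)^p$ sign patterns in $\{-1,0,1\}^n$.

## 2. LINEAR SYSTEMS WITH A GENERIC COEFFICIENT MATRIX

Subsection 2.1 describes the model and Subsection 2.2 the condition on $\mathbf A$. The results are in Subsection 2.3.

### 2.1. Definition

Let all $I_n\ge2$, and choose $P$ with $1\le P<N$. We call the modes $1,\dots,P$ *long* and the other modes *short*. Put

$$L=I_1\cdots I_P,\qquad J=I_{P+1}\cdots I_N,\qquad I=\min_{n\le P}I_n,$$

so that $K=LJ$. We assume $M<K$ throughout. With

$$\mathbf U=\mathbf U^{(P)}\odot\dots\odot\mathbf U^{(1)},\qquad \mathbf V=\mathbf U^{(N)}\odot\dots\odot\mathbf U^{(P+1)},\qquad \mathbf u=\operatorname{vec}(\mathbf U),$$

the perturbed LS-CPD reads

$$\mathbf b=\mathbf A\mathbf x+\mathbf e,\qquad \mathbf x=\operatorname{vec}(\mathbf U\mathbf V^T)=(\mathbf V\otimes\mathbf I_L)\mathbf u. \tag{2}$$

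The columns of $\mathbf U^{(1)},\dots,\mathbf U^{(P)}$ are independent admissible vectors with $\mathbb E\|\mathbf u^{(n)}_r\|^2\le\nu_nI_n$. We put $\nu=\nu_1\cdots\nu_P\ge1$. For zero-mean entries we take $\nu=1$. Nonzero means cover arbitrary long factors with a random perturbation, at the price of a larger $\nu$.

The matrices $\mathbf A$ and $\mathbf V\ne\mathbf 0$ are arbitrary, but they are fixed before the long factors are drawn. The perturbation $\mathbf e$ may depend on all the data.

### 2.2. A restricted condition number

**Definition 1.** For $1\le m\le M$, let

$$\kappa_m(\mathbf A)=\|\mathbf A\|\Big/\min_{k,\mathbf Q}\ \sigma_{\min(m,kL)}\big(\mathbf A(\mathbf Q\otimes\mathbf I_L)\big).$$

The minimum is over $1\le k\le J$ and all $\mathbf Q\in\mathbb R^{J\times k}$ with orthonormal columns. If the minimum is zero, then $\kappa_m(\mathbf A)=\infty$.

Finiteness of $\kappa_m$ is a rank condition. It says that whenever the short modes are confined to a subspace, the resulting linear system has full column rank or rank at least $m$.

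**Lemma 3.** Let $q=M-m-J^2>0$.

1. For Lebesgue-almost every $\mathbf A$, we have $\kappa_m(\mathbf A)<\infty$.
2. Let the entries of $\mathbf A$ be independent with densities bounded by $\phi$, and let $a\phi\ge1$. Then, with probability at least $1-2^{-M}-\Pr(\|\mathbf A\|>a)$,
$$\log\kappa_m(\mathbf A)\le (M/q)\log(40a\phi\sqrt K).$$

*Proof.* Let $\mathcal Y$ be the set of vectors $(\mathbf O\otimes\mathbf I_L)\mathbf z$, where $\mathbf O\in\mathbb R^{J\times J}$ is orthogonal and $\mathbf z$ is a unit vector supported on its first $m$ coordinates. Completing $\mathbf Q$ to an orthogonal matrix shows that the minimum in Definition 1 is at least $\min_{\mathbf y\in\mathcal Y}\|\mathbf A\mathbf y\|$.

Let $0<t\le1$. Taking $t/2$-nets for $\mathbf O$ in the spectral norm and for $\mathbf z$, the usual volume bound gives a $t$-net of $\mathcal Y$ with at most $(5/t)^{m+J^2}$ points, all in $\mathcal Y$. If $\|\mathbf A\|\le a$ and $\kappa_m(\mathbf A)>1/t$, then some net point satisfies $\|\mathbf A\mathbf y\|\le2ta$. Hence

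$$\Pr\big(\|\mathbf A\|\le a,\ \kappa_m(\mathbf A)>1/t\big)\le(5/t)^{m+J^2}\sup_{\|\mathbf y\|=1}\Pr(\|\mathbf A\mathbf y\|\le2ta). \tag{3}$$

A unit vector $\mathbf y$ has an entry of modulus at least $K^{-1/2}$. The entries of $\mathbf A\mathbf y$ are therefore independent with densities at most $\phi\sqrt K$. So (3) is at most $(20a\phi\sqrt K)^Mt^q$, which proves part 2.

For part 1, let $\mathbf A$ be uniform on an arbitrary cube and let $t\to0$. □

Part 2 includes smoothed matrices $\mathbf A_0+\sigma\mathbf A_1$, where $\mathbf A_0$ is arbitrary with $\|\mathbf A_0\|\le 1$, $\mathbf A_1$ is standard Gaussian and $\sigma\le1$. When $q$ is proportional to $M$, it gives $\log\kappa_m=O(\log(K/\sigma))$.

### 2.3. Generic recovery

**Theorem 1.** Consider model (2). Let $0<\varepsilon,\delta\le1$, $m\le M$ and $\kappa_m(\mathbf A)\le\kappa<\infty$. Put $\Lambda=\log(K\kappa/\delta)$. Assume that

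$$m\ge(1+\varepsilon)\nu RL \tag{4}$$

and

$$m\ge\frac{C_0\,\nu K}{\varepsilon^2}\,\min\left\{\frac{J^2\log K}{I},\ \Big(\frac{R^2J\Lambda\log K}{I}\Big)^{1/3}\right\}. \tag{5}$$

Then Algorithm 1 stops after $O(\varepsilon^{-2}J\Lambda)$ iterations of $O(M^2K)$ operations each. With probability at least $1-K^{-J}$ over the long factors, its output satisfies

$$\|\hat{\mathbf x}-\mathbf x\|\le\delta\|\mathbf x\|$$

for every $\mathbf e$ with $\|\mathbf e\|\le\delta\|\mathbf A\|\|\mathbf x\|/(3\kappa^2K^{3/2})$.

The algorithm needs the upper bound $\kappa$, but no initial guess. The proof is in Sections 3 and 4.

**Corollary 1** (one long mode)**.** Let $P=1$, let $\mathbf U^{(1)}$ have zero mean, and let $\mathbf e=\mathbf 0$ and $0<\varepsilon,\delta\le1$. Assume that

$$M\ge(1+\varepsilon)RI_1\qquad\text{and}\qquad M\ge C\varepsilon^{-2}J^3\log K.$$

Put $m=\lceil(1-\varepsilon/4)M\rceil$. Almost every $\mathbf A$ has $\kappa_m(\mathbf A)<\infty$. For each such $\mathbf A$ and any given $\kappa\ge\kappa_m(\mathbf A)$, the solution is recovered to relative accuracy $\delta$, with probability at least $1-K^{-J}$, in

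$$O\big(\varepsilon^{-2}JM^2K\log(K\kappa/\delta)\big)$$

operations. In the setting and with the probability of Lemma 3(2), one can take $\log\kappa=O(\varepsilon^{-1}\log(a\phi K))$.

*Proof.* For large $C$ we have $M-m-J^2\ge\varepsilon M/8$, so Lemma 3 applies. Also $m\ge(1+\varepsilon/2)RI_1$ and $K/I=J$. Apply Theorem 1 with $\varepsilon/2$, using the first term of the minimum in (5). □

The right-hand side of (1) exceeds $RI_1$. So Corollary 1 is within a factor $1+\varepsilon$ of (1) when $RI_1\ge C\varepsilon^{-2}J^3\log K$. The term $RI_1$ cannot be lowered: if $\mathbf V$ has full column rank, then fewer equations do not determine $\mathbf x$ even when $\mathbf V$ is known.

**Corollary 2** (one short mode)**.** Let $P=N-1$, so that $J=I_N$. Let the long factors have zero mean, and let $\mathbf e=\mathbf 0$ and $0<\delta\le1$. Let $\mathbf A$ be as in Lemma 3(2), independent of the long factors, and put $\Lambda_0=\log(a\phi K/\delta)$. Assume that

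$$M\ge CK\left[\frac RJ+\Big(\frac{R^2J\Lambda_0\log K}{I}\Big)^{1/3}\right].$$

Then the solution is recovered to relative accuracy $\delta$ in $O(JM^2K\Lambda_0)$ operations, with probability at least $1-K^{-J}-2^{-M}-\Pr(\|\mathbf A\|>a)$.

*Proof.* Since $M<K$, the cube root is at most one, and hence at least $J/I$. Thus $M\ge CKJ/I\ge CJ^2$. For $m=\lceil M/2\rceil$ we get $M-m-J^2\ge M/4$. Lemma 3 allows $\kappa=(40a\phi\sqrt K)^4$, for which $\Lambda=O(\Lambda_0)$. Apply Theorem 1 with $\varepsilon=1$. □

For example, let the long modes have size $I$, let $I^\alpha\le J\le I^{1-\alpha}$, let $R$ be fixed, and let $a\phi/\delta$ be polynomial in $K$. Then $K/I^{\alpha/3}$ equations suffice, up to logarithmic factors.

## 3. ALGORITHM

We define the iteration in Subsection 3.1, bound its length in Subsection 3.2, and give a sufficient condition for correctness in Subsection 3.3. Nothing in this section uses randomness.

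We assume (4) and (5), and scale the system so that $\|\mathbf A\|=1$. The parameters are

$$\gamma=\frac\varepsilon8,\qquad \rho=(1+\gamma)\nu RL,\qquad \theta=\frac{\varepsilon m}{48J},\qquad \eta=\frac{\varepsilon}{64\rho},$$

$$D=\Big\lfloor\frac mL\Big\rfloor,\qquad \zeta=\frac{\delta}{3\kappa\sqrt K},\qquad \tau=\frac{\zeta}{\kappa\sqrt K},\qquad \xi=\frac1{4K^2}.$$

As in the proof of Corollary 2, the minimum in (5) is at least $J/I$, so $m\ge C_0\varepsilon^{-2}J^2$. For large $C_0$, this gives

$$1\le\theta\le L/48,\qquad L\le\rho\le(1-7\varepsilon/16)m,\qquad 1\le D<J. \tag{6}$$

### 3.1. Reweighting the short modes

Write $\mathbf A=[\mathbf A_1\ \cdots\ \mathbf A_J]$ with $\mathbf A_j\in\mathbb R^{M\times L}$. A *weight* is a positive definite matrix $\boldsymbol\Omega\in\mathbb R^{J\times J}$. With $\boldsymbol\Sigma=\boldsymbol\Omega^{-1}$, define

$$\mathbf C=\mathbf A(\boldsymbol\Sigma\otimes\mathbf I_L)\mathbf A^T+\tau^2\mathbf I_M,\qquad B_{jk}=\operatorname{tr}(\mathbf A_j^T\mathbf C^{-1}\mathbf A_k), \tag{7}$$

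$$\mathbf Y=\operatorname{unvec}(\mathbf A^T\mathbf C^{-1}\mathbf b)\in\mathbb R^{L\times J},\qquad \mathbf H=\frac{\mathbf Y^T\mathbf Y}{\mathbf b^T\mathbf C^{-1}\mathbf b}. \tag{8}$$

If $\mathbf b=\mathbf 0$, we set $\mathbf H=\mathbf 0$. The matrix $\mathbf B-\rho\mathbf H$ is the gradient of $\log\det\mathbf C+\rho\log(\mathbf b^T\mathbf C^{-1}\mathbf b)$ with respect to $\boldsymbol\Sigma$. We also use the scaled matrices

$$\bar{\mathbf B}=\boldsymbol\Sigma^{1/2}\mathbf B\boldsymbol\Sigma^{1/2},\qquad \bar{\mathbf H}=\boldsymbol\Sigma^{1/2}\mathbf H\boldsymbol\Sigma^{1/2}.$$

**Lemma 4.** For every weight,

$$0\preceq\bar{\mathbf B}\preceq L\mathbf I,\qquad \mathbf B\preceq L\tau^{-2}\mathbf I,\qquad \bar{\mathbf H}\succeq0,\qquad \operatorname{tr}\bar{\mathbf H}\le1.$$

If $\lambda_{D+1}(\boldsymbol\Sigma)\ge\zeta^2$, then $\operatorname{tr}\bar{\mathbf B}\ge m-1$.

*Proof.* Consider

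$$\boldsymbol\Pi=(\boldsymbol\Sigma^{1/2}\otimes\mathbf I_L)\mathbf A^T\mathbf C^{-1}\mathbf A(\boldsymbol\Sigma^{1/2}\otimes\mathbf I_L). \tag{9}$$

Its nonzero eigenvalues are $\lambda/(\lambda+\tau^2)$, where $\lambda$ runs over the nonzero eigenvalues of $\mathbf A(\boldsymbol\Sigma\otimes\mathbf I_L)\mathbf A^T$. Thus $0\preceq\boldsymbol\Pi\preceq\mathbf I$. The entries of $\bar{\mathbf B}$ are the traces of the $L\times L$ blocks of $\boldsymbol\Pi$, which gives the first bound. The second follows in the same way from $\mathbf A^T\mathbf C^{-1}\mathbf A\preceq\tau^{-2}\mathbf I$.

With $\mathbf w=\mathbf C^{-1}\mathbf b$, we have

$$\operatorname{tr}(\mathbf Y\boldsymbol\Sigma\mathbf Y^T)=\mathbf w^T(\mathbf C-\tau^2\mathbf I)\mathbf w\le\mathbf b^T\mathbf C^{-1}\mathbf b,$$

so $\operatorname{tr}\bar{\mathbf H}\le1$.

Finally, suppose that $\boldsymbol\Sigma\succeq\zeta^2\mathbf Q\mathbf Q^T$, where $\mathbf Q$ has $D+1$ orthonormal columns. Since $(D+1)L>m$, Definition 1 shows that at least $m$ of the eigenvalues $\lambda$ are at least $\zeta^2/\kappa^2=K\tau^2$. Hence $\operatorname{tr}\bar{\mathbf B}=\operatorname{tr}\boldsymbol\Pi\ge mK/(K+1)\ge m-1$. □

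The right-hand side influences the iteration only through $\bar{\mathbf H}$. To limit that influence, we compress this matrix. Let $\mathbf F$ have the columns $\sqrt\lambda\,\mathbf f$, where $(\lambda,\mathbf f)$ runs over the orthonormal eigenpairs of $\bar{\mathbf H}$ with $\lambda>\theta/(2\rho)$. Round every entry of $\mathbf F$ toward zero to a multiple of $\xi$, call the result $\tilde{\mathbf F}$, and put $\tilde{\mathbf H}=\tilde{\mathbf F}\tilde{\mathbf F}^T$.

We have $\|\tilde{\mathbf F}\|_F\le\|\mathbf F\|_F\le1$, and therefore $\|\mathbf F\mathbf F^T-\tilde{\mathbf H}\|\le2J\xi\le\theta/(2\rho)$. Consequently,

$$\tilde{\mathbf H}\succeq0,\qquad \operatorname{tr}\tilde{\mathbf H}\le1,\qquad \tilde{\mathbf H}\succeq\bar{\mathbf H}-(\theta/\rho)\mathbf I. \tag{10}$$

The matrix $\mathbf F$ has at most $2\rho/\theta$ columns. So the set $\mathcal H$ of all possible results $\tilde{\mathbf H}$, taken over all weights and right-hand sides, satisfies

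$$|\mathcal H|\le(9K^2)^{2J\rho/\theta}. \tag{11}$$

---

**Algorithm 1:** LS-CPD by reweighting

**Input:** $\mathbf A$, $\mathbf b$, the sizes $L,J$, and $R,\nu,m,\kappa,\varepsilon,\delta$. **Output:** $\hat{\mathbf x}$.

1. Set $\boldsymbol\Omega=\mathbf I_J$.
2. While $\lambda_{D+1}(\boldsymbol\Omega^{-1})\ge\zeta^2$:
   - compute $\bar{\mathbf B}$ and $\tilde{\mathbf H}$;
   - set $\mathbf G=(1-\gamma)\bar{\mathbf B}-\rho\tilde{\mathbf H}-3\theta\mathbf I$;
   - replace $\boldsymbol\Omega$ by $\boldsymbol\Omega_+=\boldsymbol\Omega^{1/2}(\mathbf I+\eta\mathbf G)\boldsymbol\Omega^{1/2}$.
3. Let $\mathbf Q$ contain $D$ dominant orthonormal eigenvectors of $\boldsymbol\Omega^{-1}$.
4. Return the minimizer $\hat{\mathbf x}$ of $\|\mathbf A\mathbf z-\mathbf b\|$ over $\mathbf z\in\operatorname{range}(\mathbf Q\otimes\mathbf I_L)$.

---

The analysis follows the ellipsoid

$$\{\mathbf W\in\mathbb R^{J\times R}:\operatorname{tr}(\mathbf W^T\boldsymbol\Omega\mathbf W)\le\|\mathbf V\|_F^2\}.$$

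Its volume decreases because $\operatorname{tr}\bar{\mathbf B}$, the effective number of equations, exceeds $\rho$. It continues to contain $\mathbf V$ because the long factors are random.

### 3.2. Complexity

**Lemma 5.** For every $\mathbf b$, all iterates are positive definite, and the number of updates is at most

$$t_*=\frac{1024\,\rho J}{\varepsilon^2m}\log\frac{L}{\tau^2}.$$

*Proof.* By (6), (10) and Lemma 4, we have $\|\mathbf G\|\le\max(L,\rho+3\theta)\le2\rho$. So $\|\eta\mathbf G\|\le1/32$, and positive definiteness is preserved.

Consider one update, and put $\beta=\operatorname{tr}\bar{\mathbf B}+1$. Lemma 4 gives $\beta\ge m$. Since $1\le3\theta J=\varepsilon m/16$, (6) gives

$$1+\rho+3\theta J\le(1-5\varepsilon/16)\beta.$$

It follows that

$$\operatorname{tr}\mathbf G\ge(1-\gamma)\beta-(1+\rho+3\theta J)\ge\varepsilon\beta/8,\qquad \|\mathbf G\|_*\le2\beta.$$

In particular, $\|\mathbf G\|_F^2\le\|\mathbf G\|\|\mathbf G\|_*\le4\rho\beta$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

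$$\log\det\boldsymbol\Omega_+-\log\det\boldsymbol\Omega\ge\eta\beta\Big(\frac\varepsilon8-4\rho\eta\Big)\ge\frac{\varepsilon^2m}{1024\rho}.$$

On the other hand, $\boldsymbol\Omega_+\preceq(1-3\eta\theta)\boldsymbol\Omega+\eta\mathbf B$, with $\eta\le3\eta\theta\le1$. Lemma 4 and induction give $\boldsymbol\Omega\preceq L\tau^{-2}\mathbf I$ for every iterate. So $\log\det\boldsymbol\Omega$ starts at zero and never exceeds $J\log(L/\tau^2)$. □

Since $\rho\le m$ and $\log(L/\tau^2)=O(\Lambda)$, we have $t_*=O(\varepsilon^{-2}J\Lambda)$. Since $J\le M<K$, each iteration costs $O(M^2K)$ operations, as does the final least-squares problem. This proves the complexity claim of Theorem 1.

### 3.3. Correctness

Multiplying $\mathbf V$ and $\mathbf e$ by a common scalar leaves the weights unchanged and scales the output. We may therefore assume $\|\mathbf V\|_F=1$ in the analysis. Define

$$\mathcal S=\{\boldsymbol\Omega\succ0:\operatorname{tr}(\mathbf V^T\boldsymbol\Omega\mathbf V)\le1\},\qquad \mathbf T(\boldsymbol\Omega)=(\mathbf V\otimes\mathbf I_L)^T\mathbf A^T\mathbf C^{-1}\mathbf A(\mathbf V\otimes\mathbf I_L).$$

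Then $\operatorname{tr}\mathbf T(\boldsymbol\Omega)=\operatorname{tr}(\mathbf V^T\mathbf B\mathbf V)$. The bound $\boldsymbol\Pi\preceq\mathbf I$ for (9) gives

$$0\preceq\mathbf T(\boldsymbol\Omega)\preceq(\mathbf V^T\boldsymbol\Omega\mathbf V)\otimes\mathbf I_L\preceq\mathbf I\qquad\text{for }\boldsymbol\Omega\in\mathcal S. \tag{12}$$

**Definition 2.** A weight $\boldsymbol\Omega\in\mathcal S$ is *typical* if

$$\mathbf u^T\mathbf T(\boldsymbol\Omega)\mathbf u\ge(1-\gamma)\operatorname{tr}\mathbf T(\boldsymbol\Omega)-\theta.$$

**Lemma 6.** Suppose that $\|\mathbf u\|^2\le\rho$, that $\|\mathbf e\|\le\tau$, and that every iterate that lies in $\mathcal S$ is typical. Then all iterates lie in $\mathcal S$, and $\|\hat{\mathbf x}-\mathbf x\|\le\delta$.

*Proof.* The initial weight lies in $\mathcal S$. Let $\boldsymbol\Omega\in\mathcal S$ be an iterate, and give $\mathbb R^M$ the inner product defined by $\mathbf C^{-1}$. Let $p$ be the squared length of the orthogonal projection of $\mathbf A\mathbf x$ onto $\operatorname{span}(\mathbf b)$.

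The squared distance from $\mathbf A\mathbf x$ to that span is at most $\mathbf e^T\mathbf C^{-1}\mathbf e\le1\le\theta$. The squared length of $\mathbf A\mathbf x$ is $\mathbf u^T\mathbf T(\boldsymbol\Omega)\mathbf u$. Typicality therefore gives

$$p\ge(1-\gamma)\operatorname{tr}(\mathbf V^T\mathbf B\mathbf V)-2\theta.$$

For an upper bound, note that $\mathbf b^T\mathbf C^{-1}\mathbf A\mathbf x=\operatorname{tr}(\mathbf U^T\mathbf Y\mathbf V)$. If $\mathbf b\ne\mathbf 0$, the Cauchy–Schwarz inequality yields

$$p=\frac{\operatorname{tr}(\mathbf U^T\mathbf Y\mathbf V)^2}{\mathbf b^T\mathbf C^{-1}\mathbf b}\le\rho\operatorname{tr}(\mathbf V^T\mathbf H\mathbf V).$$

If $\mathbf b=\mathbf 0$, then $p=0$ and the same upper bound holds. Together, the two bounds give

$$\operatorname{tr}\big(\mathbf V^T[(1-\gamma)\mathbf B-\rho\mathbf H]\mathbf V\big)\le2\theta. \tag{13}$$

Put $\omega=\operatorname{tr}(\mathbf V^T\boldsymbol\Omega\mathbf V)\le1$. By (10) and (13),

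$$\operatorname{tr}(\mathbf V^T\boldsymbol\Omega_+\mathbf V)\le\omega+\eta(2\theta+\theta\omega-3\theta\omega)\le(1-3\eta\theta)\omega+3\eta\theta\le1.$$

So all iterates lie in $\mathcal S$.

The final weight satisfies $\boldsymbol\Omega\succeq\zeta^{-2}(\mathbf I-\mathbf Q\mathbf Q^T)$. Hence $\|(\mathbf I-\mathbf Q\mathbf Q^T)\mathbf V\|_F\le\zeta$. The vector $\mathbf x'=\operatorname{vec}(\mathbf U\mathbf V^T\mathbf Q\mathbf Q^T)$ belongs to $\operatorname{range}(\mathbf Q\otimes\mathbf I_L)$, and

$$\|\mathbf x-\mathbf x'\|\le\sqrt\rho\,\zeta\le\sqrt K\zeta.$$

The vector $\mathbf A(\hat{\mathbf x}-\mathbf x')$ is a Euclidean orthogonal projection of $\mathbf b-\mathbf A\mathbf x'$. Its norm is therefore at most $\sqrt K\zeta+\tau$. Since $DL\le m$, Definition 1 gives $\|\hat{\mathbf x}-\mathbf x'\|\le\kappa(\sqrt K\zeta+\tau)$. Finally,

$$\|\hat{\mathbf x}-\mathbf x\|\le2\kappa\sqrt K\zeta+\kappa\tau\le\delta.\qquad\square$$

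## 4. CONCENTRATION ALONG THE ITERATES

It remains to prove that the iterates are typical. The difficulty is that they depend on $\mathbf u$. Subsection 4.1 treats a fixed matrix, and Subsection 4.2 reduces the iterates to a small fixed family.

### 4.1. A fixed quadratic form

**Lemma 7.** Let $\mathbf T$ be a fixed $RL\times RL$ matrix with $0\preceq\mathbf T\preceq\mathbf I$, and let $1\le h\le c_1\gamma^2I$. With probability at least $1-4P(R+1)e^{-h}$,

$$\|\mathbf u\|^2\le\rho\qquad\text{and}\qquad \mathbf u^T\mathbf T\mathbf u\ge(1-\gamma)\operatorname{tr}\mathbf T-\frac{C_1\nu Lh}{\gamma I}.$$

*Proof.* Put $\gamma'=\gamma/(4P)$. Apply Lemma 1 with $\mathbf S=\mathbf I$ to each column of each long factor. If $c_1$ is small, then outside an event of probability $4PRe^{-h}$,

$$\|\mathbf u_r^{(n)}\|^2\le(1+2\gamma')\nu_nI_n\qquad\text{for all }n\le P,\ r\le R. \tag{14}$$

Since $(1+2\gamma')^P\le1+\gamma$, this implies $\|\mathbf u\|^2\le\rho$.

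We now remove the long modes one at a time. Partition $\mathbf T$ into $L\times L$ blocks. For $1\le n\le P$, let $\mathbf T_{n,r}$ be the partial trace of the $r$th diagonal block over the modes $1,\dots,n$. Then $0\preceq\mathbf T_{n,r}\preceq I_1\cdots I_n\,\mathbf I$. Let

$$\mathbf w_{n,r}=\mathbf u_r^{(P)}\otimes\dots\otimes\mathbf u_r^{(n+1)},\qquad \mathbf w_{P,r}=1,$$

and define

$$q_0=\mathbf u^T\mathbf T\mathbf u,\qquad q_n=\sum_{r=1}^R\mathbf w_{n,r}^T\mathbf T_{n,r}\mathbf w_{n,r}.$$

In particular, $q_P=\operatorname{tr}\mathbf T$.

Condition on the factors $n+1,\dots,P$. Then $q_{n-1}$ is a positive semidefinite quadratic form in the admissible vector $\operatorname{vec}(\mathbf U^{(n)})$, and the trace of this form is $q_n$. If the conditioned factors satisfy (14), its norm is at most

$$I_1\cdots I_{n-1}\max_r\|\mathbf w_{n,r}\|^2\le2\nu L/I.$$

In that case Lemma 1 gives

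$$q_{n-1}\ge(1-\gamma')q_n-\frac{C\nu Lh}{\gamma'I}$$

with conditional probability at least $1-4e^{-h}$. Chaining these $P$ inequalities proves the claim. □

### 4.2. All iterates

**Lemma 8.** There is a finite set $\mathcal N\subset\mathcal S$, not depending on $\mathbf u$ or $\mathbf e$, with the following two properties.

1. For every right-hand side and every iterate $\boldsymbol\Omega\in\mathcal S$, some $\boldsymbol\Omega'\in\mathcal N$ is such that all entries of $\mathbf T(\boldsymbol\Omega)-\mathbf T(\boldsymbol\Omega')$ have modulus at most $\xi$.
2. The size of $\mathcal N$ satisfies $\log|\mathcal N|=O(\Gamma)$, where
$$\Gamma=\min\Big\{J^2\log K,\ \ \varepsilon^{-3}\Big(\frac{\nu RK}{m}\Big)^2J\Lambda\log K\Big\}.$$

*Proof.* We give one construction for each term of the minimum.

*First term.* Regard the $J(J+1)/2$ free entries of $\boldsymbol\Sigma$ as variables. By Cramer's rule, each entry of $\mathbf T(\boldsymbol\Omega)$ has the form $f_{ij}/\det\mathbf C$. The numerator and denominator are polynomials of degree at most $M$, and $\det\mathbf C>0$. On $\mathcal S$, the entry lies in $[-1,1]$ by (12).

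Consider the polynomials

$$f_{ij}-\ell\xi\det\mathbf C,\qquad 1\le i,j\le RL,\quad \ell\in\mathbb Z,\quad |\ell|\le1/\xi.$$

There are at most $9K^4$ of them. If two weights in $\mathcal S$ give the same sign pattern, then the entries of their matrices $\mathbf T$ differ by at most $\xi$. Choose one weight for each pattern that occurs in $\mathcal S$. By Lemma 2, this gives at most $(450K^5)^{J^2}$ weights. This count does not involve $\kappa$ or $\tau$.

*Second term.* The matrix $\bar{\mathbf B}$ does not involve $\mathbf b$. So the weight after $t$ updates is determined by $\mathbf A$, the parameters, and the $t$ compressed matrices used so far. Let $\mathcal N$ consist of all weights in $\mathcal S$ that occur as an iterate for some right-hand side. By Lemma 5,

$$|\mathcal N|\le(t_*+1)|\mathcal H|^{t_*}.$$

Since $\rho J\le2\nu RK$, we have

$$\frac\rho\theta=O\Big(\frac{\nu RK}{\varepsilon m}\Big),\qquad t_*=O\Big(\frac{\nu RK\Lambda}{\varepsilon^2m}\Big).$$

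Now use (11). □

*Proof of Theorem 1.* Only the error bound remains. Put

$$h=\frac{c_0\varepsilon^2mI}{\nu K}.$$

Choose $c_0$ so small that $h\le c_1\gamma^2I$ and $C_1\nu Lh/(\gamma I)\le\theta/2$. This is possible because $m<K=LJ$.

If (5) holds with its first term, then $h\ge c_0C_0J^2\log K$. If it holds with its second term, then cubing it gives

$$h\ge c_0C_0^3\,\varepsilon^{-4}(\nu RK/m)^2J\Lambda\log K.$$

In both cases $h\ge c_0C_0\Gamma$. Moreover, $\Gamma\ge J\log K$.

Apply Lemma 7 to $\mathbf T(\boldsymbol\Omega')$ for every $\boldsymbol\Omega'\in\mathcal N$, which (12) permits. Apply it also to $(\mathbf V^T\mathbf V)\otimes\mathbf I_L$. For large $C_0$, the total failure probability is at most

$$4P(R+1)(|\mathcal N|+1)e^{-h}\le K^{-J}.$$

Assume that no failure occurs. Then $\|\mathbf u\|^2\le\rho\le K$.

Let $\boldsymbol\Omega\in\mathcal S$ be an iterate, and take $\boldsymbol\Omega'$ from Lemma 8. Replacing $\boldsymbol\Omega'$ by $\boldsymbol\Omega$ changes $\mathbf u^T\mathbf T\mathbf u$ by at most $\rho K\xi\le1/4$, and it changes $\operatorname{tr}\mathbf T$ by at most $K\xi\le1/4$. Since $\theta/2+1/2\le\theta$, the weight $\boldsymbol\Omega$ is typical.

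The bound for $(\mathbf V^T\mathbf V)\otimes\mathbf I_L$ gives

$$\|\mathbf x\|^2\ge(1-\gamma)L-\theta/2\ge1.$$

We also have $\|\mathbf x\|\le\sqrt K$, so the assumption on $\mathbf e$ implies $\|\mathbf e\|\le\delta/(3\kappa^2K)=\tau$. Lemma 6 now yields $\|\hat{\mathbf x}-\mathbf x\|\le\delta\le\delta\|\mathbf x\|$. □

## 5. APPLICATIONS

Theorem 1 is stated for a fixed matrix $\mathbf A$, so it also applies to structured systems. We give two examples that are related to the applications in [1].

### 5.1. Blind deconvolution with a generic precoder

A message $\mathbf u$ of $L$ independent uniform $\pm1$ symbols is encoded by a known matrix $\mathbf E\in\mathbb R^{n\times L}$. It is then sent through an unknown nonzero filter $\mathbf v\in\mathbb R^J$. The receiver observes the full convolution

$$\mathbf b=\mathbf v*(\mathbf E\mathbf u)=[\mathbf S_1\mathbf E\ \cdots\ \mathbf S_J\mathbf E]\,(\mathbf v\otimes\mathbf u).$$

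Here $\mathbf S_j$ delays a vector by $j-1$ samples and pads it with zeros to length $n+J-1$. Convex recovery is known for Gaussian encoders, under incoherence assumptions and with logarithmic oversampling [18]. For short filters, we obtain a rate arbitrarily close to one for almost every encoder.

**Corollary 3.** Let $0<\varepsilon,\delta\le1$, $K=LJ$ and $n+J\le K$. Assume that

$$n\ge(1+\varepsilon)L\qquad\text{and}\qquad n\ge C\varepsilon^{-2}J^3\log K.$$

Put $m=\lceil(1-\varepsilon/4)n\rceil$. For almost every $\mathbf E$, the matrix $\mathbf A=[\mathbf S_1\mathbf E\ \cdots\ \mathbf S_J\mathbf E]$ has $\kappa_m(\mathbf A)<\infty$. Given $\kappa\ge\kappa_m(\mathbf A)$, and for each fixed $\mathbf v\ne\mathbf 0$, Algorithm 1 recovers $\mathbf v\otimes\mathbf u$ to relative accuracy $\delta$ in $O(\varepsilon^{-2}J\Lambda)$ iterations, with probability at least $1-K^{-J}$.

*Proof.* Conditions (4) and (5) hold with $\varepsilon/2$, so it suffices to prove that $\kappa_m$ is finite. We may take $\mathbf E$ to be standard Gaussian.

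Let $\mathbf y=\operatorname{vec}(\mathbf Z)$ be a unit vector, with $\mathbf Z\in\mathbb R^{L\times J}$. Choose a unit vector $\mathbf q$ such that $\mathbf f=\mathbf Z^T\mathbf q$ has norm at least $J^{-1/2}$. Conditionally on $\mathbf E(\mathbf I-\mathbf q\mathbf q^T)$, the vector $\mathbf A\mathbf y$ is a constant plus $\mathbf f*(\mathbf E\mathbf q)$, and $\mathbf E\mathbf q$ is standard Gaussian in $\mathbb R^n$.

Convolution with a nonzero filter is injective. By compactness, its smallest singular value is bounded away from zero for $J^{-1/2}\le\|\mathbf f\|\le1$. Hence $\Pr(\|\mathbf A\mathbf y\|\le r)\le C_{n,J}\,r^n$ for all $r>0$, with a constant that does not depend on $\mathbf y$. Since $n>m+J^2$, the right-hand side of (3) tends to zero with $t$, for every $a$. □

### 5.2. Several right-hand sides

In tensor-based classification, one may observe several samples that share the factors $\mathbf V$ and differ in the first factor. Let $P=1$ and

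$$\mathbf b_s=\mathbf A\operatorname{vec}(\mathbf U_s\mathbf V^T),\qquad 1\le s\le S,$$

where the vectors $\operatorname{vec}(\mathbf U_s)$ are independent and admissible with zero mean.

Stacking the $\mathbf U_s$ gives one LS-CPD whose long mode has size $SI_1$. Its coefficient matrix is $\mathbf I_S\otimes\mathbf A$ up to a permutation of the columns. Every singular value in Definition 1 is repeated $S$ times, so the condition number $\kappa_{Sm}$ of the stacked system equals $\kappa_m(\mathbf A)$.

For example, let $R=1$ and $I_1=J$, so that each individual unfolding is square. Theorem 1 applies to the stacked system when $\kappa_m(\mathbf A)\le\kappa$ and

$$m\ge\max\Big\{2J,\ \ C_0K\Big(\frac{\log(SK\kappa/\delta)\log(SK)}{S}\Big)^{1/3}\Big\}.$$

For polynomially bounded $\kappa/\delta$, a polylogarithmic number of samples therefore allows $o(K)$ equations per sample.

## 6. CONCLUSION AND FUTURE RESEARCH

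For unbalanced formats with random long factors, efficient recovery does not require a restricted isometry. A generic rank condition is enough, and the cost depends on its condition number only through a logarithm. With one sufficiently long mode, the number of equations needed for efficient recovery is within a factor $1+\varepsilon$ of the number needed for uniqueness.

Two restrictions remain. First, condition (5) cannot hold for a single system in which all modes have the same size. Our proof needs the randomness in each long factor to exceed the information used to locate the short factors. Second, the guarantee holds with high probability over the long factors, whereas (1) holds with probability one. We do not know whether generic systems of equal mode sizes with random factors can be solved in polynomial time from $K^{1-\alpha}$ equations for some $\alpha>0$. The constants in Algorithm 1 were chosen for the proof, and we have not tested its practical performance.
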